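# Estimating a Convex Data Region from Uniform Samples When False Acceptance Is Costly

Claude

*Autonomous unpublished manuscript*

An estimated data region can reject genuine data, and it can accept points outside the true region. In tasks such as authentication, the second error is the more expensive one. We study this problem for $n$ uniform samples from an unknown convex body in $\mathbb R^d$, $d\ge2$. Both errors are measured by relative volume, and false acceptance costs $r\ge1$ times as much as false rejection. We prove that, for all such $n$, $d$ and $r$, the minimax average loss equals
$$\min\bigl\{1,\ \min\{d,\log(1+r)\}\,n^{-2/(d+1)}\bigr\}$$
up to absolute constant factors. For $n\le2^{d^2}$, one estimated set, shrunk by an explicit factor, attains this order for every $1\le r\le2^d$. The proof shows that convex bodies have short descriptions whose error on the outer side is exponentially small. The estimators are not computationally efficient.

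KEYWORDS: data region, asymmetric loss, convex body, minimax estimation, optimal transport

## 1. Introduction

A one-class classifier describes a target class by a region learned from examples of that class alone (Schölkopf et al., 2001; Tax and Duin, 2004). Its two kinds of error seldom have the same cost. It is therefore important to know how much of the true region must be given up in order to make false acceptance rare.

Watanabe and Watanabe (2007) studied this question for an interval. They corrected the sample maximum and minimum, and found the best correction for every ratio of the two costs. They also applied the method to 1-dimensional images of planar data. In their experiment, a slight increase in false acceptance reduced the total error. Their analysis does not say how large this gain can be in higher dimensions, or what the correction should be there.

If the uncorrected minimum and maximum are used for all linear mappings, the resulting region is the convex hull of the samples. For uniform samples from a convex body, the hull makes no false acceptance and has the optimal rate $n^{-2/(d+1)}$ in each fixed dimension (see Mammen and Tsybakov, 1995; Brunel, 2018). However, its worst-case loss carries a factor $d$. Kur et al. (2019) proved a minimax lower bound $c\,n^{-2/(d+1)}$ with an absolute constant $c$. The gap between these bounds is a factor $d$ in the loss, or about $d^{d/2}$ in the sample size. The whole dependence on $r\ge1$ lies inside this gap.

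Dilated hulls were studied by Ripley and Rasson (1977) and Baldin and Reiß (2016). In the approximation of the ball by polytopes, allowing errors on both sides is known to gain a factor $d$ (Ludwig et al., 2006). Gorodzha et al. (2026) give a recent account of that problem and of the related learning problems.

In this paper, we determine the dependence on $n$, $d$ and $r$ together. The price of caution grows like $\log(1+r)$ until it reaches the order $d$, where the hull becomes optimal. For $n\le2^{d^2}$, the order-optimal correction also keeps its 1-dimensional form: the cost ratio changes only one scalar.

Section 2 collects the tools. Section 3 states the results. Section 4 constructs the estimator, and Section 5 proves the lower bound. Sections 6 and 7 contain the discussion and the conclusion. The two geometric theorems of Section 3 are proved in the Appendix.

## 2. Convex Hulls and Transport Maps

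The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|K|$ for volume, $B$ for the Euclidean unit ball and $b_K$ for the centroid of $K$. If $0$ is interior to $K$, then $K^\circ$ is the polar body, $h_K$ the support function and $f_K(x)=\inf\{t>0:x\in tK\}$ the gauge. Recall that $\nabla f_K\in K^\circ$, and that $-K\subset dK$ when $b_K=0$.

The first lemma is standard. For its second part, compare Naszódi (2019).

**Lemma 1.** Let $K_n$ be the convex hull of $n$ uniform samples from a convex body $K\subset\mathbb R^d$.

(i) $E|K\setminus K_n|\le Cd\,n^{-2/(d+1)}|K|$.

(ii) For $n>d$, the hull contains $b_K+\frac45(K-b_K)$ except with probability at most $2n^d\exp(-(n-d)5^{-d}/e)$.

(Proof of Lemma 1). For (i), the ball is the worst case (Groemer, 1974). Let $|x|=1-h$, and take orthogonal axes at $x$, one of them radial. The $2^d$ orthants cut $B\cap(2x-B)$ into congruent parts of volume at least $(ch)^{(d+1)/2}|B|$. If each part contains a sample, then $x\in K_n$. Hence the expected relative missing volume is at most
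$$d\int_0^1\min\{1,\ 2^de^{-n(ch)^{(d+1)/2}}\}\,dh\le Cd\,n^{-2/(d+1)}.$$

For (ii), each point of $b_K+\frac45(K-b_K)$ is the centroid of a translate of $K/5$ inside $K$. A half-space containing that point has probability at least $5^{-d}/e$ (Grünbaum, 1960). If the inclusion fails, such a half-space is bounded by a hyperplane through $d$ samples and contains no other sample. A union bound gives the claim. (Q.E.D.)

We use four known results.

**(F1)** Every convex body with centroid $0$ has a linear image $P$ such that $P$ and $dP^\circ$ are each covered by $C^d$ balls of radius $\sqrt d$ (Milman and Pajor, 2000). In particular, $|P||P^\circ|\le(C/d)^d$.

**(F2)** Let $e^{-U}$ and $e^{-V}1_K$ be probability densities, where $K$ is a convex body and $U,V$ are smooth convex functions on $\mathbb R^d$ with $D^2U\le I\le D^2V$. The Brenier map from the first density to the second is a smooth diffeomorphism onto the interior of $K$ (Cordero-Erausquin and Figalli, 2019, Theorem 1). It is the gradient of a convex function, and its Jacobian matrix satisfies $0<A\le I$ (Caffarelli, 2000; Kolesnikov, 2010, Section 6). The last bound passes to the target restricted to $K$ by approximation.

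**(F3)** Let $M$ be a self-adjoint Markov operator on a probability space with measure $\mu$. Hopf's maximal inequality states that $\mu\{\sup_{t\ge1}t^{-1}\sum_{j<t}M^jg>1\}\le\int g_+\,d\mu$ (Krengel, 1985).

**(F4)** Given $N$ points in a Hilbert space, there is a 1-Lipschitz map $\Phi$ from the whole space to $\mathbb R^k$, with $k\le C\log(2N)$ and $\Phi(0)=0$, that reduces their mutual distances by a factor of at most 2. This follows from Johnson and Lindenstrauss (1984) and Kirszbraun's extension theorem.

We also need a count of low-frequency functions. Let $\Pi_\Omega$ be the projection in $L^2(\mathbb R^m;\mathbb R^k)$ onto the functions with frequencies in $\Omega$.

**Lemma 2.** Let $S,\Omega\subset\mathbb R^m$ have finite volume, let $N=k|S||\Omega|$ and let $0<\eta<1$. Each of $1_S\Pi_\Omega$ and $\Pi_\Omega1_S$ has at most $N/\eta^2$ singular values above $\eta$. The image of the unit ball under either operator has an $\eta$-net of log-cardinality at most $4N\eta^{-2}\log(5/\eta)$.

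(Proof of Lemma 2). The squared Hilbert–Schmidt norm is $(2\pi)^{-m}N$, which gives the first claim. For the second, discard the singular values at most $\eta/2$ and take an $\eta/2$-net of the remaining finite-dimensional ball. (Q.E.D.)

## 3. Estimation of the Data Region

We make two assumptions.

(i) The data region is an unknown convex body $K\subset\mathbb R^d$ with $d\ge2$.

(ii) The samples $X_1,\dots,X_n$ are independent and uniform on $K$.

Nothing is assumed about the position, size or smoothness of $K$. For a measurable set $W$, we define false rejection and false acceptance by
$$T_-(W)=\frac{|K\setminus W|}{|K|},\qquad O_+(W)=\frac{|W\setminus K|}{|K|}.$$
Let $r\ge1$ be the cost of $O_+$ relative to that of $T_-$. The minimax average loss is
$$R_{n,d}(r)=\inf_{\hat K}\sup_K E\bigl[T_-(\hat K)+rO_+(\hat K)\bigr],$$
where $\hat K$ ranges over all set estimators. Put
$$s=\min\{d,\log(1+r)\},\qquad e_{n,d}(r)=\min\{1,\ s\,n^{-2/(d+1)}\}.$$

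**Theorem 1.** Under (i) and (ii), for all $n\ge1$, $d\ge2$ and $r\ge1$,
$$c\,e_{n,d}(r)\le R_{n,d}(r)\le C\,e_{n,d}(r).$$

**Theorem 2.** There is an absolute constant $c^*$ with the following property. Assume (i), (ii) and $n\le2^{d^2}$. Then there are a set $\hat W$ and a point $\hat b$, determined by the samples and not depending on $r$, such that for every $1\le r\le2^d$ the estimator
$$\hat K_r=\hat b+\Bigl(1+\frac{c^*t}{d\,n^{2/(d+1)}}\Bigr)^{-1}(\hat W-\hat b),\qquad t=\max\{1,\lceil\log_2r\rceil\},\tag{1}$$
has average loss at most $Ce_{n,d}(r)$ for every $K$.

The upper bounds rest on two geometric theorems. For a convex body $P$ with centroid $0$, let $\mathcal K(P)$ be the class of convex bodies $K$ with $P/2\subset K\subset2P$. The absolute constant $\gamma\ge2$ below is fixed in the proof of Theorem 4, which does not use Theorem 3.

**Theorem 3.** Let $2^{-\gamma d}\le\epsilon\le c$. There is a list of at most $\exp(C^d\epsilon^{-(d-1)/2})$ subsets of $2P$ with the following property. For every $K\in\mathcal K(P)$, the list has a member $W$ whose shrunken copies $W_t=(1+9t\epsilon/d)^{-1}W$ satisfy
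$$T_-(W_t)\le Ct\epsilon,\qquad O_+(W_t)\le C4^{-t}\epsilon\qquad(t=1,\dots,d).$$

**Theorem 4.** Let $0<\epsilon\le2^{-\gamma d}$ and $t\in\{1,\dots,d\}$. There is a list of at most $\exp(C^d\epsilon^{-(d-1)/2})$ subsets of $2P$ such that, for every $K\in\mathcal K(P)$, some member $W$ satisfies
$$T_-(W)\le Ct\epsilon,\qquad O_+(W)\le C4^{-t}\epsilon.$$

Theorem 1 has two immediate consequences.

**Corollary 1.** Let $0<\eta\le c$. The smallest sample size at which some estimator achieves $ET_-\le\eta$ and $EO_+\le\eta/r$ for every $K$ lies between $(cs/\eta)^{(d+1)/2}$ and $(Cs/\eta)^{(d+1)/2}$.

(Proof of Corollary 1). The condition $R_{n,d}(r)<\eta$ is sufficient, and $R_{n,d}(r)\le2\eta$ is necessary. (Q.E.D.)

**Corollary 2.** Let $n\ge d^{(d+1)/2}$. Every estimator that never makes a false acceptance, including the convex hull, has worst-case average loss at least $c(d/s)R_{n,d}(r)$.

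(Proof of Corollary 2). Its loss does not depend on $r$, so it is at least $R_{n,d}(e^d)\ge cd\,n^{-2/(d+1)}$. (Q.E.D.)

## 4. Construction of the Estimator

We now derive Theorem 2 and the upper bound of Theorem 1 from Theorems 3 and 4. For $r>2^d$, the hull suffices by Lemma 1(i). So let $r\le2^d$, define $t$ as in eq. (1), and note that $t\le Cs$. Put $\epsilon=C_0n^{-2/(d+1)}$ with a large absolute constant $C_0$. If $\epsilon$ exceeds the constant $c$ of Theorem 3, we use the empty set, whose loss is 1. Otherwise we proceed in three stages.

**Localization.** Form the hull of the first $\lfloor n/2\rfloor$ samples, and shrink it about its centroid by the factor $1-1/(100dn)$. Let $K_0$ be the first polytope with rational vertices, in a fixed enumeration, that lies between this copy and the hull. Since $K_0$ has countably many values, the choices below are measurable.

Call a convex body $K'$ compatible if
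$$b_{K'}+\tfrac34(K'-b_{K'})\subset K_0\subset K'.$$
Let $\mu$ be the uniform distribution on $K$. By Lemma 1, $E\mu(K_0^c)\le Cd\epsilon$, and $K$ is compatible except with probability
$$p_0\le2n^d\exp\bigl(-(\lfloor n/2\rfloor-d)5^{-d}/e\bigr).$$

Divide $K_0$ into at most $(Cd)^d$ parts, so that the difference of two points in one part lies in $(K_0-K_0)/(d+1)$. For each part that contains the centroid of a compatible body, choose one such body and write it as $b+P$, where $b$ is its centroid. Any compatible $K'$ with centroid in the same part has $b-b_{K'}\in P$. Therefore
$$\tfrac34P\subset K'-b\subset\tfrac43P+\tfrac13(b-b_{K'})\subset2P,$$
so $K'-b\in\mathcal K(P)$. Also $|P|\le(4/3)^d|K_0|$. If no compatible body exists, we output the empty set.

**Candidates.** A candidate is a pair $(G,\psi)$ of a set and a function with $0\le\psi\le2^{d+1}$. Its score is
$$\ell(G,\psi)=T_-(G)+\frac1{|K|}\int_{K^c}\psi\,dx.$$
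For each chosen $b+P$, we take the following pairs, translated by $b$.

- If $\epsilon\ge2^{-\gamma d}$, take $(W_1,\sum_{j=1}^d2^j1_{W_j})$ for all $W$ in the list of Theorem 3.
- Otherwise, take $(W,r1_W)$ for all $W$ in the list of Theorem 4.

The total number $N$ of candidates satisfies $\log(2N)\le C^d\epsilon^{-(d-1)/2}$, and every score is at most $C^d$. If $K$ is compatible, the best score is at most $C\epsilon$ in the first case and $Ct\epsilon$ in the second.

**Selection.** Put
$$\ell_0=\frac{|K_0\setminus G|+\int_{K_0^c}\psi\,dx}{|K_0|},\qquad g=1_{K_0^c}(1_{G^c}-\psi-\ell_0).$$
Both are known, and $K_0\subset K$ gives $\ell=\ell_0+\int g\,d\mu$. Define $\hat\ell$ by replacing $\mu$ with the empirical measure of the remaining samples. We select a candidate that minimizes $\hat\ell$.

We have $|g|\le C^d$ and $\int g^2d\mu\le C^d\mu(K_0^c)$. Bernstein's inequality, applied conditionally on $K_0$, gives
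$$E\max|\hat\ell-\ell|\le C^d\bigl(\sqrt{\epsilon\zeta}+\zeta\bigr),\qquad \zeta=\frac{\epsilon^{-(d-1)/2}}n=C_0^{-(d+1)/2}\epsilon.$$
For large $C_0$ this is at most $\epsilon$. The contribution $C^dp_0$ of incompatibility is also at most $\epsilon$, because $n\ge C_0^{(d+1)/2}$. Hence the selected score has expectation at most $C\epsilon$ in the first case and $Ct\epsilon$ in the second.

In the second case, the score is the loss itself. We use the selected set, or the empty set if the bound $Ct\epsilon$ exceeds 1.

In the first case, the identity
$$T_-(W)=1-|W|/|K|+O_+(W)\tag{2}$$
and the bound $|W_t|\ge(1-9t\epsilon)|W_1|$ give
$$T_-(W_t)+rO_+(W_t)\le\min\{1,9t\epsilon\}+2\ell.$$
This proves the upper bound of Theorem 1. The selection in the first case does not involve $r$, and this case applies whenever $n\le2^{d^2}$. Thus Theorem 2 holds with $c^*=9C_0$. (Q.E.D.)

## 5. Lower Bound of the Average Loss

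We remove random caps from the ball. Caps also underlie the lower bound of Kur et al. (2019). Here we need to follow how the probability of removal decreases with depth.

Let $\theta=\frac12(8n)^{-2/(d+1)}$ and $h=\sqrt{1-\theta}$. For a unit vector $u$, put $H_u=\{x\in B:x\cdot u>h\}$. Let $v=|H_u|/|B|$. Let $\pi(\rho)$ be the probability that $H_u$ contains a given point of norm $\rho$ when $u$ is uniform. Then $\pi$ is nondecreasing, so $v\le\pi(1)$. With
$$F_k(x)=\frac{\int_0^xz^k(1-z)^{-1/2}dz}{2\int_0^1z^k(1-z)^{-1/2}dz},$$
we have
$$v=F_{(d-1)/2}(\theta)\le\theta^{(d+1)/2}\le\frac1{8n},\qquad \pi(\rho)=F_{(d-3)/2}(1-h^2/\rho^2)\quad(\rho\ge h).$$

Put $\rho_0=1-\theta s/(4d)\ge h$. Then $1-h^2/\rho_0^2\ge\theta(1-s/(2d))$. Since $\theta\le1/2$, rescaling the integral gives
$$\frac{\pi(\rho_0)}{\pi(1)}\ge\frac1{\sqrt2}\Bigl(1-\frac s{2d}\Bigr)^{(d-1)/2}\ge\frac{e^{-s/2}}{\sqrt2}\ge\frac cr.\tag{3}$$

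Let $N=\lfloor1/(2\pi(1))\rfloor+1$. Let $K$ be the ball with $N$ independent caps removed, and let $K'$ be the ball with only the first $N-1$ removed. Write $E$ and $E'$ for expectations over the caps and over samples from $K$ and $K'$, respectively. Always $|K'|\ge|B|/2$, and each point of $B$ belongs to $K'$ with probability at least $1/2$.

Call a cap empty if it contains no sample. Let $G$ be the set of $x\in K'$ with $|x|\ge\rho_0$ such that at least half of all caps $H_u$ containing $x$ are empty. Given $K'$, a fixed cap is nonempty with probability at most $2nv\le1/4$. Markov's inequality therefore gives
$$E'|G|\ge\tfrac14(1-\rho_0^d)|B|\ge c\,e_{n,d}(r)|B|.\tag{4}$$

Consider any estimator $\hat K$. On the event that the last cap is empty, the likelihood under $K$ is at least the likelihood under $K'$. Counting the points that lie in exactly one removed cap, and using symmetry and eq. (3), we obtain
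$$E|\hat K\setminus K|\ge N\,E'\!\int_{\hat K\cap K'}\Pr_u\{x\in H_u,\ H_u\text{ is empty}\}\,dx\ge\frac cr\,E'|\hat K\cap G|.$$
Also $E'|K'\setminus\hat K|\ge E'|G\setminus\hat K|$. Both bodies lie in $B$, so the worst-case average loss of $\hat K$ is at least $cE'|G|/|B|$. Now eq. (4) completes the proof of Theorem 1. (Q.E.D.)

## 6. Discussion

For the uniform distribution on an interval, Theorem 5 of Watanabe and Watanabe (2007) moves the sample maximum outward by an amount proportional to $\log(1+1/r)/n$. When $r\ge1$, this reduces the loss only by a bounded factor. In dimension $d$, once $n\ge d^{(d+1)/2}$, the possible gain over the hull has order $d/\min\{d,\log(1+r)\}$.

A bound for the symmetric loss alone would give only a factor $r$ in Theorem 1. The factor $\log(1+r)$ comes from a one-sided effect of convexity. Averaging the gauge can hardly decrease it, so averaging moves the boundary inward. After $t$ rounds, the lost volume grows linearly in $t$, while the part that has no short description decays exponentially. Steps 4–6 of the proof of Theorem 3 and Step 4 of the proof of Theorem 4 make this precise.

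Several ingredients come from earlier work. Klivans et al. (2008) learned convex sets through low-frequency approximation under a known Gaussian measure. The energy bound in eq. (8) below is due to Kolesnikov (2010); we include a short proof. The integration by parts in eq. (9) follows the construction of Stein kernels by Fathi (2019). Step 1 of the proof of Theorem 4 is the method of Bronshtein (1976).

The results have limits. They assume a uniform density, so other boundary exponents are not covered. They do not determine the minimax loss when false rejection is much more costly than false acceptance. The single correction in eq. (1) is proved only for $n\le2^{d^2}$ and $r\le2^d$. Finally, the estimated set need not be convex, and it is selected from a list far too long for practical search.

## 7. Conclusion

For uniform samples from a convex region and any cost ratio $r\ge1$, we determined the minimax average loss up to absolute constants. The factor $d$ in the loss of the convex hull is the price of excluding false acceptance entirely. With a finite cost ratio, it is replaced by $\min\{d,\log(1+r)\}$. Efficient computation, nonuniform densities and the opposite asymmetry remain to be studied.

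## Appendix

Call a number *affordable* if it is at most $C^d\epsilon^{-(d-1)/2}$. The *cost* of a list or a partition is the logarithm of its cardinality. The costs of successive choices add.

### Proof of Theorem 3.

Since $\epsilon\ge2^{-\gamma d}$, an affordable number stays affordable when multiplied by $C^d$ or by a fixed power of $1/\epsilon$. Put $a=\epsilon/d$. By linear invariance, we may take $P$ in the position (F1). Then $C^{-d}B\subset P\subset C^dB$.

**Step 1. A reference measure.** Let
$$U_0(y)=\max_{x\in P}\bigl(x\cdot y-|x|^2/2\bigr)=\min_z\bigl(h_P(z)+|y-z|^2/2\bigr).$$
Its gradient is the nearest-point map onto $P$. Let $U$ be the convolution of $U_0$ with an even smooth probability density supported in $B$. Then
$$U_0\le U\le U_0+\tfrac12,\qquad\nabla U\in P,\qquad0\le D^2U\le I.$$
Let $\nu$ denote both the probability density proportional to $e^{-U}$ and its measure.

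Put $S=\{U_0\le C_1d\}$. Since $U_0(y)/2\ge U_0(y/2)$, we have $\nu(S^c)\le2^{d+1}e^{-C_1d/2}$. Fix the absolute constant $C_1$ so that
$$(8/a)\,\nu(S^c)^{1/2}\le2^{-d}\sqrt\epsilon.\tag{5}$$
The inclusion $S\subset C_1dP^\circ+\sqrt{2C_1d}\,B$ gives $|S|\le C^d$. Hence $\nu\ge C^{-d}$ on $S$.

For bounded, locally Lipschitz $g$ of finite energy, integration by parts gives
$$\int|\nabla(g\sqrt\nu)|^2dy=\int\Bigl(|\nabla g|^2+g^2\bigl(\tfrac12\Delta U-\tfrac14|\nabla U|^2\bigr)\Bigr)d\nu\le\int\Bigl(|\nabla g|^2+\frac d2g^2\Bigr)d\nu.$$
Let $\Omega=4a^{-1/2}B$ and $Jg=1_S\Pi_\Omega(g\sqrt\nu)$. Then $N=|S||\Omega|\le C^d\epsilon^{-d/2}$ is affordable. By Plancherel's theorem,
$$\|1_Sg\sqrt\nu-Jg\|_2^2\le\frac1{16}\int\bigl(a|\nabla g|^2+\epsilon g^2\bigr)d\nu.\tag{6}$$

For a Hilbert-valued map $F$, write $\|DF\|^2=\sum_i\|\partial_iF\|^2$.

**Lemma 3.** Consider a family of locally Lipschitz maps $F$ from $\mathbb R^d$ to the unit ball of a Hilbert space, with $\int\|DF\|^2d\nu\le Cd$. Suppose that all their values on $S$ lie within $\sqrt\epsilon$ of one set of $\exp(C^d)$ points. Then the family has a partition of affordable cost such that $\int\|F-F'\|^2d\nu\le C\epsilon$ within each class.

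(Proof of Lemma 3). Apply (F4) to the finite set, so that $k\le C^d$. On $S$,
$$\|F-F'\|\le2|\Phi\circ F-\Phi\circ F'|+6\sqrt\epsilon.$$
Classify $F$ by a nearest point to $J(\Phi\circ F)$ in a $\sqrt\epsilon$-net from Lemma 2. Apply eq. (6) to the coordinates of $\Phi\circ F$ and sum. This bounds the integral over $S$, and eq. (5) bounds the rest. (Q.E.D.)

**Step 2. Transport maps.** Let $\omega(t)=e^{-t^2}/\vartheta(t)$, where
$$\vartheta(t)=\sum_{j\in\mathbb Z}e^{-(t-j)^2}=\sqrt\pi\Bigl(1+2\sum_{j\ge1}e^{-\pi^2j^2}\cos2\pi jt\Bigr).$$
The second expression shows that $(-\log\omega)''\ge1$. The weights $w_z(x)=\prod_i\omega(x_i-z_i)$, $z\in\mathbb Z^d$, sum to 1, and $\sum_zw_z(x)|x-z|^2\le Cd$. Thus $Z=\mathbb Z^d\cap(2P+C\sqrt dB)$ has at most $C^d$ points and satisfies
$$\sum_{z\in Z}w_z\ge3/4\quad\text{on }2P.\tag{7}$$

Fix $z\in Z$. For $K\in\mathcal K(P)$, let $\mu_K$ be the probability measure with density $p_K\propto w_z1_K$. Let $\Gamma_K$ be the Brenier map from $\nu$ to $\mu_K$, and put $A_K=D\Gamma_K$. By (F2), $0<A_K\le I$. Since $\det A_K=\nu/p_K(\Gamma_K)$ and $p_K\le\exp(C^d)$, we also have $A_K\ge\exp(-C^d)I$ on $S$.

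Let $\Psi(v,A)\in L^2(\mathbb R^d)$ be the square root of the normal density with mean $v$ and covariance $A$. With $|v|_A^2=v^TAv$ and $\bar A=(A+A')/2$, Gaussian integration gives
$$\langle\Psi(v,A),\Psi(v',A')\rangle=\frac{(\det A\det A')^{1/4}}{(\det\bar A)^{1/2}}\exp\bigl(-\tfrac18|v-v'|_{\bar A^{-1}}^2\bigr),$$
$$\|d\Psi\|^2=\tfrac14|dv|_{A^{-1}}^2+\tfrac18\operatorname{tr}\bigl((A^{-1}dA)^2\bigr).$$

Put $F_K=\Psi(0,A_K)$. We claim that
$$\int\|DF_K\|^2d\nu\le d/8.\tag{8}$$
For fixed $h$, the map $y\mapsto\frac12(\Gamma_K(y+h)+\Gamma_K(y-h))$ is injective and takes values in $K$. A change of variables and the log-concavity of $p_K$ give
$$1\ge\int\frac{\sqrt{\nu(y+h)\nu(y-h)}}{\langle F_K(y+h),F_K(y-h)\rangle^2}\,dy\ge e^{-|h|^2/2}\int\bigl(1+\|F_K(y+h)-F_K(y-h)\|^2\bigr)d\nu.$$
Let $h\to0$ along each axis. Fatou's lemma yields eq. (8).

For $L\in\mathcal K(P)$ and Lipschitz functions $g,f$, define
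$$\mathcal E_L(g,f)=\int\langle A_L\nabla g(\Gamma_L),\nabla f(\Gamma_L)\rangle\,d\nu.$$
For all $K,L\in\mathcal K(P)$ and all Lipschitz $g\ge0$,
$$\mathcal E_L(g,f_K)\le2\int g\,d\mu_L.\tag{9}$$
Indeed, let $f$ be a mollification of $f_K$. Integrating the divergence of $(g\nabla f)\circ\Gamma_L$ against $\nu$ gives
$$\mathcal E_L(g,f)+\int g(\Gamma_L)\operatorname{tr}\bigl(A_LD^2f(\Gamma_L)\bigr)d\nu=\int g(\Gamma_L)\,\nabla f(\Gamma_L)\cdot\nabla U\,d\nu.$$
The trace is nonnegative. Also $\nabla f\cdot\nabla U\le2$, since $\nabla f\in2P^\circ$ and $\nabla U\in P$. Removing the mollification proves eq. (9).

**Step 3. Approximation with errors on both sides.** Consider the vectors $\chi\Psi(v,A)$ with $0\le\chi\le1$, $|v|\le C^d$ and $\exp(-C^d)I\le A\le I$. They depend on at most $Cd^2$ parameters, with Lipschitz constant at most $\exp(C^d)$. Hence they have a $\sqrt\epsilon$-net of $\exp(C^d)$ points.

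Apply Lemma 3 to the maps $F_K$. In each class, choose a member, and denote its maps by $\Gamma_0,A_0,F_0$. For $K$ in this class, $\rho_K=\|F_K-F_0\|$ satisfies $\int\rho_K^2d\nu\le C\epsilon$.

If $e^{\lambda_i}$ are the eigenvalues of $A_0^{-1}A_K$, then $1-\rho_K^2/2=\prod_i\cosh(\lambda_i/2)^{-1/2}$. So there is an absolute $c_1>0$ such that, wherever $\rho_K\le c_1$,
$$\tfrac12A_0\le A_K\le2A_0,\qquad\|A_0^{-1/2}(A_K-A_0)\|_{HS}\le\|A_0^{-1/2}(A_K-A_0)A_0^{-1/2}\|_{HS}\le C\rho_K.$$
Here we used $A_0\le I$.

Let $\chi_K=\min\{1,(2-2\rho_K/c_1)_+\}$, and put
$$G_K=\chi_K\Psi\bigl(a^{-1/2}(\Gamma_K-\Gamma_0),A_0\bigr).$$
Then $\|DG_K\|^2\le C(\|DF_K\|^2+\|DF_0\|^2+\rho_K^2/a)$, whose integral is at most $Cd$. Apply Lemma 3 again, now to the maps $G_K$.

Let $K,L$ belong to one of the resulting classes. Let $Y$ be the set on which $\rho_K,\rho_L\le c_1/2$ and $\|G_K-G_L\|\le1$. The Gaussian formula gives
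$$\nu(Y^c)\le C\epsilon,\qquad\int_Y|\Gamma_K-\Gamma_L|_{A_L^{-1}}^2d\nu\le Ca\epsilon.$$

Write $f=f_K$ and $p=\mu_L\{f>1+a\}$. Use eq. (9) with $g=(a^{-1}-(f-1)^{-1})1_{\{f>1+a\}}$ to get
$$\int_{\{f(\Gamma_L)>1+a\}}\frac{|\nabla f(\Gamma_L)|_{A_L}^2}{(f(\Gamma_L)-1)^2}\,d\nu\le\frac{2p}a.$$
Since $f(\Gamma_K)\le1$, convexity gives $f(\Gamma_L)-1\le\nabla f(\Gamma_L)\cdot(\Gamma_L-\Gamma_K)$. The Cauchy–Schwarz inequality now yields $p\le C\epsilon+C\sqrt{p\epsilon}$. Hence
$$\mu_L\{f_K>1+a\}\le C\epsilon.\tag{10}$$

Take the common refinement of these partitions over all $z\in Z$. Its cost is affordable. From now on, $L$ is a fixed representative of one class, and $K$ is any member of it. By eqs. (7) and (10), $|L\setminus(1+a)K|\le C\epsilon|L|$. The same holds with $K$ and $L$ exchanged. Since $\epsilon\le c$,
$$(1-C\epsilon)|K|\le|L|\le(1+C\epsilon)|K|.\tag{11}$$
It remains to remove from $L$ the points that lie too far outside $K$.

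**Step 4. An averaging operator.** Fix $z\in Z$ again. Write $\mu=\mu_L$ and $\mathcal E=\mathcal E_L$, and take norms in $L^2(\mu)$. The coefficients of $\mathcal E$ are continuous and positive definite in the interior of $L$. Its closure is therefore a Dirichlet form (see Fukushima et al., 2011). Define the resolvent $M$ by
$$\langle Mg,\phi\rangle+a\mathcal E(Mg,\phi)=\langle g,\phi\rangle\quad\text{for all }\phi\text{ in the domain of }\mathcal E.$$
This is a self-adjoint Markov operator, and it does not depend on $K$.

Eq. (9) extends to all nonnegative functions in the domain. Thus for $g\ge0$ we have $\langle g,f_K\rangle\le\langle g,Mf_K\rangle+2a\int g\,d\mu$, that is,
$$Mf_K\ge f_K-2a.\tag{12}$$

Let $S'=\Gamma_L(S)$. Since $A_L^2\le A_L$, we have $\int|\nabla(g\circ\Gamma_L)|^2d\nu\le\mathcal E(g,g)$. By eq. (6) and Lemma 2 with $\eta=1/4$,
$$\|1_{S'}g\|\le\tfrac12\bigl(\|g\|^2+a\mathcal E(g,g)\bigr)^{1/2}=\tfrac12\|M^{-1/2}g\|$$
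on a subspace of the domain with codimension at most $16N$. By the min–max principle, $Q=1_{S'}M1_{S'}$ has an invariant subspace $\mathcal V$ of dimension at most $16N$ such that $Q$ has norm at most $1/4$ on $\mathcal V^\perp$.

Let $\|g\|_*$ be the distance from $g$ to $\mathcal V$. We have $\|Mg-Qg\|\le2\|g\|_\infty\nu(S^c)^{1/2}$. Iterating and using eq. (5), we obtain
$$\|M^tg\|_*\le4^{-t}\|g\|_*+2^{-d}\sqrt\epsilon\qquad(t\ge1,\ \|g\|_\infty\le2/a).\tag{13}$$

**Step 5. A majorant close to $\mathcal V$.** Call $v$ a subsolution if $Mv\ge v-1$. This property is preserved by $M$, by adding constants and by taking maxima. A nonnegative subsolution satisfies $(v-M^tv)_+\le t1_{\{v>0\}}$. Since $M$ preserves integrals,
$$\int(M^tv-v)_+\,d\mu\le t\,\mu\{v>0\}.\tag{14}$$

Put $u=(f_K-1-a)_+/(2a)$. By eqs. (10) and (12), $u$ is a subsolution with $\mu\{u>0\}\le C\epsilon$. Also $0\le u\le2/a$, because $L\subset4K$. The large values of $u$ may keep it far from $\mathcal V$. We construct a subsolution $v$ with
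$$u\le v\le2/a,\qquad\mu\{v>0\}\le C\epsilon,\qquad\|v\|_*\le C\sqrt\epsilon.\tag{15}$$

Let $t_k=2^k$, and choose $k_0\ge1$ with $4^{-t_{k_0}}(2/a)\le\sqrt\epsilon$. Define
$$v_{k_0}=u,\qquad v_{k-1}=\max\{u,\ M^{t_k}v_k-t_k^2\}\quad(k=k_0,\dots,1).$$
All these functions are subsolutions between $u$ and $2/a$. Put $m_k=\mu\{v_k>0\}$.

Where $v_k=0$ and $v_{k-1}>0$, we have $M^{t_k}v_k-v_k>t_k^2$. So eq. (14) gives $m_{k-1}\le(1+2^{-k})m_k$. Hence $m_k\le C\epsilon$ for every $k$.

Since $u\le v_k\le M^{t_k}v_k+t_k$, the difference $v_{k-1}-M^{t_k}v_k$ lies in $[-t_k^2,t_k]$. On $\{v_k=0\}$, its absolute value is at most $M^{t_k}v_k$, whose integral over that set is at most $t_km_k$. Thus its squared norm is at most $2t_k^4m_k$. By eq. (13),
$$\|v_{k-1}\|_*\le4^{-t_k}\|v_k\|_*+C4^k\sqrt\epsilon.$$
Downward induction gives $\|v_{k-1}\|_*\le C4^k\sqrt\epsilon$ with a larger absolute constant. Therefore $v=v_0$ satisfies eq. (15).

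**Step 6. The set $W$.** Fix a $2^{-d}\sqrt\epsilon$-net of the ball of radius $2/a$ in $\mathcal V$. By eqs. (13) and (15), it contains functions $h_1,\dots,h_d$ with
$$\|M^tv-h_t\|\le C2^{-t}\sqrt\epsilon.$$
Choosing them has affordable cost. The set $E_t=\{|M^tv-h_t|>1\}$ has measure at most $C4^{-t}\epsilon$. Define
$$D_z=\{x\in L:\ h_t(x)\le2t\text{ for }t=1,\dots,d\}.$$

We have
$$L\setminus D_z\subset\{v>0\}\cup\Bigl\{\sup_{t\ge1}\frac{M^tv-v}t>1\Bigr\}\cup\bigcup_tE_t.$$
Apply (F3) to $g=Mv-v$ and use eq. (14). This gives $\mu(L\setminus D_z)\le C\epsilon$.

If $x\in D_z$ and $f_K(x)>1+9at$, then $u(x)>4t$. So $M^tv(x)\ge v(x)-t>3t$, and $x\in E_t$. Therefore
$$\mu\bigl(D_z\setminus(1+9at)K\bigr)\le C4^{-t}\epsilon.$$

Finally, put
$$W=\Bigl\{x\in L:\ \sum_{z\in Z}w_z(x)1_{D_z}(x)\ge\tfrac12\Bigr\}.$$
This set is determined by the class of $K$ and by the functions $h_t$ for all $z$. So the list of possible sets $W$ has affordable cost. On $L\setminus W$, eq. (7) gives $\sum_zw_z1_{L\setminus D_z}\ge1/4$. Multiply the two estimates for $D_z$ by $\int_Lw_z\,dx$ and sum over $z$. We obtain
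$$|L\setminus W|\le C\epsilon|L|,\qquad|W\setminus(1+9at)K|\le C4^{-t}\epsilon|L|.$$
By eq. (11), $O_+(W_t)\le C4^{-t}\epsilon$ and $|W_t|\ge(1-Ct\epsilon)|K|$. Eq. (2) then gives the bound on $T_-(W_t)$. (Q.E.D.)

### Proof of Theorem 4.

Put $m=d-1$. John's theorem for $P\cap(-P)$ allows us to assume $2B\subset P\subset2d^2B$. We will use cubes of side $\sigma=(2d)^{C_2}\sqrt\epsilon$. The letter $q$ denotes bounds of the form $(2d)^C$, where $C$ depends on neither $C_2$ nor $\gamma$. We first take $C_2$ large and then $\gamma$ large. Since $\epsilon\le(2d)^{-\gamma}$, this makes both $\sqrt\epsilon/\sigma$ and $\sigma$ smaller than every $1/q$ needed below.

**Step 1. Uniform approximation.** On the boundary of the cube $[-4d^2-1,4d^2+1]^d$, the function $\operatorname{dist}(\cdot,K)$ is at least 1. Its second derivatives along each facet therefore lie between 0 and 1. On each facet, take a grid of mesh $h$ and record the values rounded to multiples of $h^2$.

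Two consecutive records along an axis leave at most $C$ possibilities for the next one. Only $2^m$ records per facet have no such predecessors. The cost is thus at most $q((q/h)^m+2^m\log(q/h))$, which is affordable for some $h\le q\sqrt\epsilon$.

By multilinear interpolation, bodies $K,K'$ with equal records have distance functions within $q\epsilon$ on the boundary of the cube. On the outward normal ray of $K$ in a direction $e$,
$$\operatorname{dist}(x,K')-\operatorname{dist}(x,K)\ge h_K(e)-h_{K'}(e).$$
Hence their Hausdorff distance is at most $q\epsilon$. We now fix one such class.

Divide $\mathbb R^d$ into the $2d$ cones over the facets of $[-1,1]^d$. It suffices to treat the cone over $x_d=1$. Put $f(x)=f_K(x,1)$ for $x\in\mathbb R^m$. This function is convex and 1-Lipschitz, and $1/q\le f\le q$ on $[-2,2]^m$. The part of $K$ in the cone has volume
$$V_K=\frac1d\int_{[-1,1]^m}f^{-d}dx.\tag{16}$$
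Let $f_0$ be a mollification of this function for one member of the class. Then all members satisfy $|f-f_0|\le\beta=q\epsilon$ on $[-2,2]^m$.

**Step 2. Local averaging.** Cover $[-1,1]^m$ by the cubes $Q$ of a grid of side $\sigma$. Let $Q_j$ be the concentric dilate of $Q$ by the factor $1+j/d$. For a cube with center $z$, put
$$\delta=\frac{\epsilon f_0(z)}d,\qquad H=\frac I{4d^3}+\frac1{|Q_3|}\int_{Q_3}D^2f_0\,dx.$$
We may assume $1\le\beta/\delta\le q$. Over distances up to $q\sigma$, the function $f$ changes by a factor of at most $1+1/d$. The cubes lie in $(1+\sigma)[-1,1]^m$, so
$$\sum_Q|Q|f_0(z)^{-d}\le CdV_K.\tag{17}$$

As a function of $z$, the matrix $H$ is the Hessian of a strictly convex function. The gradient of that function maps $[-2,2]^m$ into three times the projection of $P^\circ$ onto $\mathbb R^m$. This projection has volume at most $q|P^\circ|$, since $P^\circ\supset B/(2d^2)$. Hence $\int_{[-2,2]^m}\det H\,dz\le C^d|P^\circ|$. By averaging over translations, we can choose the grid, depending only on $f_0$, so that
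$$\sum_Q|Q|\det H\le C^d|P^\circ|.\tag{18}$$

For a fixed cube, let $v=\sqrt{\delta/m}\,H^{-1/2}\xi$, where $\xi$ is uniform on $[-1,1]^m$. Let $v_t$ be the sum of $t$ independent copies of $v$, and let $Mg(x)=Eg(x+v)$. Then
$$E|v_t|_H^2\le t\delta,\qquad|v_t|\le q\sqrt\epsilon\le\sigma/(2d).$$
Let $\Omega$ be the set on which the characteristic function of $v$ exceeds $1/2$ in absolute value. The inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$ gives $|\Omega|\le(C/\delta)^{m/2}\sqrt{\det H}$. By the Cauchy–Schwarz inequality, eqs. (17) and (18), and (F1),
$$\sum_Q|Q||\Omega|\le C^d(d/\epsilon)^{m/2}\sqrt{|P||P^\circ|}\le C^d\epsilon^{-m/2}.\tag{19}$$
We may therefore spend a cost of $C^d|Q||\Omega|$ on each cube.

To *record* a set $D\subset Q_2$ means to choose $h_D$ from a fixed net so that $\|\Pi_\Omega1_D-h_D\|_2^2\le\eta|Q|$, where $\eta=4^{-d}\delta/\beta$. By Lemma 2, we can record $q$ sets per cube. Write
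$$\Delta_vg=g(\cdot+v)-g,\qquad\Delta_v^2g=g(\cdot+v)+g(\cdot-v)-2g.$$
Plancherel's theorem gives
$$\|1_D-h_D\|_2^2\le2E\|\Delta_v1_D\|_2^2+2\eta|Q|,\tag{20}$$
$$\|M^t(1_D-h_D)\|_2^2\le2\cdot4^{-t}|D|+2\eta|Q|.\tag{21}$$

**Step 3. Approximation in $L^1$.** Take $0\le\chi\le1$, equal to 1 on $Q_1$ and supported in $Q_2$, with Lipschitz constant at most $2d/\sigma$. For $|w|\le q\sqrt\epsilon$, we have $\int\chi\Delta_w^2f_0\le|Q_3||w|_H^2$. Moreover, both
$$\Bigl|\int\chi\,\Delta_w^2(f-f_0)\Bigr|\quad\text{and}\quad\bigl\|\Delta_w^2(\chi(f-f_0))-\chi\Delta_w^2(f-f_0)\bigr\|_1$$
are at most $Cd\beta|w||Q|/\sigma\le\delta|Q|$. For the first bound, move the difference onto $\chi$. Since second differences of convex functions are nonnegative, it follows that
$$E\int\chi\,\Delta_{v_t}^2f\le Ct\delta|Q|,\qquad E\|\Delta_v^2(\chi(f-f_0))\|_1\le C\delta|Q|.\tag{22}$$

Suppose that a subclass has a member $f_1$ such that $u=\chi(f-f_1)$ satisfies $\|u\|_1\le\rho|Q|$ for all its members $f$. Initially $\rho=C\beta$. Telescoping along a line gives, for any integer $k\ge1$,
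$$E\|\Delta_vu\|_1\le\frac2k\|u\|_1+kE\|\Delta_v^2u\|_1\le C(\rho/k+k\delta)|Q|.$$

Record the sets $\{\pm u>j\delta\}$ for $1\le j\le2\beta/\delta$. For any two values of $u$, the number of these indicators that differ, multiplied by $\delta$, is within $2\delta$ of the distance between the values. Summing eq. (20) over the recorded sets shows that two members with equal records satisfy
$$\|u-u'\|_1\le C(\rho/k+k\delta)|Q|.$$
Take $k$ to be a large absolute constant. Then this refinement replaces $\rho$ by $\rho/2+C\delta$. After at most $C\log(2\beta/\delta)$ rounds, every subclass has a representative $f_1$ with
$$\|u\|_1\le C\delta|Q|,\qquad u=\chi(f-f_1).$$

**Step 4. Approximation from one side.** Record the sets $D_j=\{u>j\delta\}$ for $1\le j\le2\beta/\delta$. They satisfy $\sum_j|D_j|\le C|Q|$. Define
$$\kappa(x)=\#\{j:M^t1_{D_j}(x)\ge\tfrac14\},\qquad\hat\kappa(x)=\#\{j:M^th_{D_j}(x)\ge\tfrac18\}.$$
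Chebyshev's inequality and eq. (21) give
$$\int_Q\hat\kappa\le C|Q|,\qquad\int_Q(\kappa-\hat\kappa)_+\le C4^{-t}|Q|.\tag{23}$$

Let $x\in Q$, and put $g(x)=E\Delta_{v_t}^2f_1(x)\ge0$. Each of the two events $u(x\pm v_t)>(\kappa(x)+1)\delta$ has probability less than $1/4$. The event $\Delta_{v_t}^2f_1(x)>2g(x)$ has probability at most $1/2$. Some value of $v_t$ avoids all three. For that value, $\chi(x\pm v_t)=1$, and convexity gives
$$f(x)\le\tfrac12\bigl(f(x+v_t)+f(x-v_t)\bigr)\le f_1(x)+g(x)+(\kappa(x)+1)\delta.$$

On $Q$, define
$$\hat f=\min\{f_0+\beta,\ f_1+g+(\hat\kappa+1)\delta\}.$$
This function is determined by the records, and $|\hat f-f|\le2\beta$. By eqs. (22) and (23),
$$\int_Q(\hat f-f)_+\le Ct\delta|Q|,\qquad\int_Q(f-\hat f)_+\le C4^{-t}\delta|Q|.$$

Within the cone, let $W$ consist of the points $\lambda(x,1)$ with $x\in[-1,1]^m$ and $0\le\lambda\le1/\hat f(x)$. On $Q$ we have
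$$|\hat f^{-d}-f^{-d}|\le Cd\,f_0(z)^{-d-1}|\hat f-f|.$$
By eqs. (16) and (17), the parts of $K\setminus W$ and $W\setminus K$ in the cone have volumes at most $Ct\epsilon V_K$ and $C4^{-t}\epsilon V_K$, respectively.

Take the union over the $2d$ cones and intersect it with $2P$, which increases neither error. By Step 1 and eq. (19), the resulting list has affordable cost. (Q.E.D.)
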